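# Informative Label Missingness with an Unknown Uncertainty Measure: Symmetry and Minimax Excess Risk below the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are withheld on uncertain cases, a partially classified sample can give a better classifier than a completely classified one. Existing theory for parametric classifiers models the missingness parametrically and improves the constant in an excess risk of order $n^{-1}$. We show that the rate itself improves, and that no such model is needed. Suppose that labels are withheld when the posterior probabilities of the $g$ classes fall in an unknown convex set invariant under permutations of the classes. Under a geometric rigidity condition, the minimax excess risk has exact order $n^{-1-2/g}$. For a mechanism with noise level $v$ and misspecification $\eta$, the order is $\min\{n^{-1},\,n^{-1-2/g}+v/n+\eta^2\}$. In linear discriminant analysis rigidity fails only for balls in log-ratio coordinates, and there the rate is $n^{-1}$. In regular quadratic discriminant analysis it holds for entropy and Gini regions with sufficiently high thresholds.

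## 1 Introduction

Removing class labels at random reduces the efficiency of an estimated discriminant rule (O'Neill, 1978). Ahfock and McLachlan (2020) found that selective removal can have the opposite effect. If an annotator tends to leave ambiguous cases unclassified, the missing-label indicators carry information about the Bayes rule, and this can exceed the information in the lost labels.

Setoudehtazangi and McLachlan (2026a) developed the multiclass theory. They weighted the gains and losses in Fisher information by the curvature of the excess risk, and found numerically that entropy and Gini mechanisms become favourable once they are steep enough. Their analysis requires a correct parametric model for the mechanism. They identify misspecification and semiparametric mechanisms as open directions, and they do not determine when a favourable regime must emerge. Related work treats exponential and Weibull mixtures (Zhou et al., 2026; Wu et al., 2026) and active acquisition (Setoudehtazangi and McLachlan, 2026b). Wang et al. (2026) give sandwich covariances for a misspecified working mechanism. In this literature the gain is a constant factor.

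The aim of this paper is to determine what missing labels are worth when the annotator's measure of uncertainty is unknown. Entropy, the Gini index and the conditional error probability of Chow (1970) are all concave and symmetric in the classes. So is the minimum posterior expected loss under any loss that treats the classes alike. Thresholding such a measure gives a symmetric convex region of the probability simplex. We treat this region as an unknown nuisance parameter, which is infinite-dimensional when $g\ge3$.

Our main result is that the minimax excess risk satisfies
$$
\mathcal R_n(v,\eta)\asymp\min\Big\{\frac1n,\ \ n^{-1-2/g}+\frac vn+\eta^2\Big\}.\tag{1.1}
$$
Here $v$ measures the departure of the mechanism from a deterministic threshold, and $\eta$ measures its departure from a symmetric function of the true posterior. Complete classification has risk of order $n^{-1}$. A deterministic annotator gives $n^{-2}$ for two classes, $n^{-5/3}$ for three and $n^{-3/2}$ for four. The exponent does not depend on the number of features.

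The gain comes from symmetry. The Bayes faces lie in the mirror planes of the unknown region, and those planes can be located much more accurately than the region itself. The region can be learned only to accuracy of about $n^{-2/g}$, which is worse than $n^{-1/2}$ when $g>4$. Its mirror planes can be learned to accuracy $n^{-1/2-1/g}$ for every $g$.

Several ingredients have precedents. Fast estimation of a *parametric* discontinuity is classical (Chernozhukov and Hong, 2004), so the rate for $g=2$ is to be expected. Stone (1975) used symmetry to remove an unknown shape in regular location problems. Our sample-splitting correction follows the estimators of support functionals of Korostelev and Tsybakov (1993) and Gayraud (1997). Our exponent is the one they and Baldin and Reiß (2016) obtain for the volume of a convex body in dimension $g-1$. Yan et al. (2016) exploit unknown abstention rates when queries can be chosen adaptively, whereas sampling here is passive.

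The new elements are contrasts that eliminate every symmetric mechanism, a determination of when these contrasts identify the Bayes rule, and the matching lower bound. That bound does not follow from the volume problem, because a displacement of the entire boundary must be concealed while symmetry is kept exact.

Section 2 specifies the model and Section 3 introduces rigidity. Section 4 gives the minimax theorem, which Section 5 applies to Gaussian classes. Sections 6 and 7 discuss and summarize the findings. All proofs are in the supplementary sections.

## 2 General model and symmetric missingness

Let $Y$ take values in an open set $\mathcal Y\subseteq\mathbb R^p$, and let $Z\in\{1,\dots,g\}$ be its class, with $g\ge2$. The feature density is
$$p_\theta(y)=\sum_k\pi_kp_k(y;\vartheta),\qquad\theta=(\pi,\vartheta).$$
The positive prior probabilities $\pi$ vary freely, $\vartheta$ ranges over an open Euclidean set, and the class densities are positive and jointly $C^\infty$. The true parameter lies in a known compact set $\Theta$.

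Let $\Delta$ be the probability simplex and $V=\{x\in\mathbb R^g:\sum_k x_k=0\}$. The map $S(x)_k=e^{x_k}/\sum_le^{x_l}$ is a diffeomorphism from $V$ onto the interior of $\Delta$. Write the posterior probability vector as
$$\tau_\theta(y)=S\{D_\theta(y)\},\qquad D_\theta(y)\in V,$$
and put $d_{kl}=D_{\theta,k}-D_{\theta,l}$. A map $D:\mathcal Y\to V$ defines the classifier $C_D=\arg\max_kD_k$. The excess risk of a classifier $C$ is
$$\mathcal E_\theta(C)=\int\{\max_k\tau_{\theta,k}(y)-\tau_{\theta,C(y)}(y)\}\,p_\theta(y)\,dy .$$

We assume the following.

* **(A1)** The map $\theta\mapsto p_\theta$ is injective on $\Theta$, and its partial derivatives are linearly independent at each $\theta\in\Theta$.
* **(A2)** All the $D_\theta$ belong to a finite-dimensional space $\mathcal D$ of smooth maps, on which a Euclidean norm is fixed.
* **(A3)** $\mathcal E_\theta(C_D)\lesssim|D-D_\theta|^2$ for $D\in\mathcal D$ and $\theta\in\Theta$.

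Injectivity in (A1) includes the usual convention that fixes the names of the mixture components. Condition (A2) holds for exponential-family classes. Condition (A3) is a uniform upper form of the quadratic risk expansion of Setoudehtazangi and McLachlan (2026a).

Let $M=1$ indicate a missing label. We assume $M\perp Z\mid Y$, write $q(y)=\Pr(M=1\mid Y=y)$, and observe $n$ independent copies of $(Y,M,(1-M)Z)$.

The permutation group $\mathfrak S_g$ acts on $\Delta$ and on $V$, and *symmetric* means invariant under this action. Let $\mathcal C$ be the family of symmetric compact convex sets $K\subsetneq\Delta$ with nonempty interior, with the Hausdorff metric $d_H$. Fix a compact family $\mathcal K\subset\mathcal C$.

**Definition 2.1.** For $v,\eta\in[0,1]$, the class $\mathcal Q_\theta(v,\eta)$ consists of the mechanisms $q$ for which some $K\in\mathcal K$ and some measurable symmetric $h:\Delta\to[0,1]$ satisfy
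$$\int_\Delta|h-1_K|\le v,\qquad\mathbb E_\theta|q(Y)-h\{\tau_\theta(Y)\}|\le\eta .$$

No smoothness or monotonicity of $h$ is required. The minimax excess risk is
$$\mathcal R_n(v,\eta)=\inf_{\widehat C}\ \sup_{\theta\in\Theta}\ \sup_{q\in\mathcal Q_\theta(v,\eta)}\mathbb E\,\mathcal E_\theta(\widehat C),$$
where the infimum is over all classifiers constructed from the sample. Constants in $\lesssim$ and $\asymp$ may depend on the model, $\Theta$ and $\mathcal K$, but never on $n$, $v$ or $\eta$. The sample size is assumed sufficiently large.

## 3 Boundary geometry and rigidity

For $K\in\mathcal C$, let $L_K=S^{-1}(K)\subset V$. Its boundary is locally Lipschitz. Call $x\in\partial L_K$ *smooth* if $K$ has a unique supporting hyperplane at $S(x)$. By convexity almost every boundary point is smooth, and the outer unit normal $\nu(x)$ of $L_K$ is continuous on the set of smooth points. Call $y$ *regular* for $D$ if $\nabla D(y)$ has rank $g-1$.

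Perturbing $D_\theta$ in a direction $E\in\mathcal D$ moves a point $y$ across $\partial L_K$ at speed $\nu\cdot E(y)$. A symmetric deformation of $K$ can imitate this motion only if the speed is the same at points whose posteriors are permutations of one another.

**Definition 3.1.** A direction $E\in\mathcal D$ is *invisible* at $(\theta,K)$ if
$$\nu(x)\cdot\{E(y_1)-\sigma^{-1}E(y_2)\}=0$$
whenever $x\in\partial L_K$ is smooth, $\sigma\in\mathfrak S_g$, and $y_1,y_2$ are regular points with $D_\theta(y_1)=x$ and $D_\theta(y_2)=\sigma x$. The pair $(\theta,K)$ is *rigid* if every invisible direction is a multiple of $D_\theta$.

Multiples of $D_\theta$ are always invisible. They are harmless, since a positive rescaling of $D_\theta$ leaves the classifier unchanged.

**Proposition 3.2.** *Suppose that $(\theta_0,K)$ is rigid for every $K\in\mathcal K$, and write $D_0=D_{\theta_0}$. There are a compact set $\Omega$ of regular points of $D_0$ and a vector function $f_D(y)$, smooth in $(D,y)$ for $D$ near $D_0$ and supported in $\Omega$, with the following properties.*

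*(i) For every bounded measurable symmetric $H:V\to\mathbb R$,*
$$\int H\{D(y)\}f_D(y)\,dy=0.\tag{3.1}$$

*(ii) The linear maps $G_KE=\int1_K(\tau_{\theta_0})\,\partial_Ef_{D_0}\,dy$ satisfy $|G_KE|\gtrsim|E|$ for all $E\perp D_0$ and $K\in\mathcal K$.*

*Moreover, rigidity is an open condition on $(\theta,K)$.*

Supplementary Section S1 contains the proof. The contrasts $f_D$ give estimating equations that are valid for all symmetric mechanisms at once.

## 4 Minimax excess risk

Split the sample into three parts of nearly equal size. The first gives a root-$n$ estimate $\tilde\theta$. The second gives a set $\widehat A$ that predicts which labels are missing. From the third, with index set $I$, compute
$$
\widehat m(D)=\int_{\widehat A}f_D(y)\,dy+\frac1{|I|}\sum_{i\in I}\{M_i-1_{\widehat A}(Y_i)\}\frac{f_D(Y_i)}{p_{\tilde\theta}(Y_i)}.\tag{4.1}
$$
The discriminant is estimated by minimizing $|\widehat m(D)|$ under a normalization of its scale. Only observations whose indicator is mispredicted enter the sum. Its variance is therefore of order $n^{-1}$ times the prediction error of $\widehat A$.

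The lower bound uses a nondegeneracy condition.

* **(B)** There are $\theta_0$ in the interior of $\Theta$ and $K_0$ in the interior of $\mathcal K$, relative to $\mathcal C$, such that $K_0$ lies in the open simplex and $\tau_{\theta_0}(Y)$ has a bounded density near $\partial K_0$. At some point $y^*$, exactly two classes $k,l$ maximize $\tau_{\theta_0}$, and $\nabla d_{kl}(y^*)\ne0$.

**Theorem 4.1.** *Assume (A1)–(A3).*

*(a) If every pair in $\Theta\times\mathcal K$ is rigid, there are a constant $c>0$ and a classifier $\widehat C$, not depending on $v$ or $\eta$, such that*
$$\sup_{\theta\in\Theta}\ \sup_{q\in\mathcal Q_\theta(v,\eta)}\mathbb E\,\mathcal E_\theta(\widehat C)\lesssim n^{-1-2/g}+\frac vn+\eta^2\qquad\text{whenever }v+\eta\le c .$$

*(b) If (B) holds, then for all $v,\eta\in[0,1]$,*
$$\mathcal R_n(v,\eta)\gtrsim\min\{n^{-1},\ n^{-1-2/g}+v/n+\eta^2\}.$$
*This remains true if all the missing labels are disclosed. The minimax risk of a completely classified sample, without the indicators $M_i$, has order $n^{-1}$.*

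*Under the hypotheses of both parts, (1.1) holds uniformly over $v,\eta\in[0,1]$.*

The two parts are proved in Supplementary Sections S2 and S3.

Thus the ratio of the partial to the complete minimax risk tends to zero if and only if $v\to0$ and $\eta=o(n^{-1/2})$. When $\eta=0$, the relative efficiency has order $\min(v^{-1},n^{2/g})$.

Symmetry cannot be dropped. Changing the priors while keeping the missing region fixed in feature space replaces $K$ by a projective image, which is again convex. If such images were admitted, the two-point argument of Section S3 would give the rate $n^{-1}$.

## 5 Gaussian discriminant analysis

### 5.1 Common covariance matrix

Let $Y\mid Z=k\sim N_p(\mu_k,\Sigma)$, with all parameters unknown, and let $\mathcal D$ be the space of affine maps. Suppose that the means are affinely independent throughout $\Theta$, so that $p\ge g-1$. Suppose also that $\Theta$ has nonempty interior and contains no two parameters that differ by a relabelling. Call $K$ *exceptional* if $g\ge3$ and $L_K$ is a Euclidean ball.

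**Theorem 5.1.** *In this model (A1)–(A3) hold, and $(\theta,K)$ is rigid if and only if $K$ is not exceptional. Let $\mathcal K$ have nonempty interior. If it contains no exceptional region, then (1.1) holds. Otherwise $\mathcal R_n(v,\eta)\asymp n^{-1}$ for all $v,\eta$.*

The exception arises because rotations of $V$ preserve a ball while moving the Bayes faces. None of the usual uncertainty measures produces it.

**Corollary 5.2.** *Let $U$ be Shannon entropy, the Gini index or $1-\max_k\tau_k$. Let $u$ range over a compact subset of the interior of the range of $U$, and let*
$$q(y)=\operatorname{expit}\big(t\,[U\{\tau_\theta(y)\}-u]\big),\qquad t_0\le t\le\infty,$$
*where $t=\infty$ denotes the deterministic threshold. For a sufficiently large constant $t_0$, a single classifier, which knows none of $U$, $u$ and $t$, satisfies*
$$\mathbb E\,\mathcal E_\theta(\widehat C)\lesssim n^{-1}(t^{-1}+n^{-2/g}).$$

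Both results are proved in Supplementary Section S4.

If the missing proportion is held at $\gamma\in(0,1)$ while $t$ increases, then $u$ converges to the upper $\gamma$-quantile of $U\{\tau_\theta(Y)\}$. In linear discriminant analysis a favourable regime therefore emerges for every $\gamma$, every degree of overlap and every choice of priors. The relative efficiency is unbounded as $t$ and $n$ grow.

### 5.2 Unequal covariance matrices

Now let $Y\mid Z=k\sim N_p(\mu_k,\Sigma_k)$ with $g\ge3$, and let $\mathcal D$ be the space of polynomial maps of degree at most two.

**Theorem 5.3.** *Suppose that, at $\theta_0$, each $\Sigma_k-\Sigma_l$ with $k\ne l$ is nonsingular, each $d_{kl}$ is nonzero at its critical point, and $D_{\theta_0}$ vanishes at a regular point. Let $K_0=\{U\ge u\}$, where $U$ is entropy or the Gini index and $u<\max U$ is sufficiently close to $\max U$.*

*Then the hypotheses of Theorem 4.1(a) hold for sufficiently small closed neighbourhoods $\Theta$ of $\theta_0$ and $\mathcal K$ of $K_0$. If in addition*
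$$\inf_y\big[\,|D_{\theta_0}(y)|+s_{g-1}\{\nabla D_{\theta_0}(y)\}\big]>0,\tag{5.1}$$
*where $s_{g-1}$ is the $(g-1)$th singular value, then (1.1) holds.*

The proof, in Supplementary Section S5, uses the transcendence theorem of Ax (1971).

A regular zero of $D_{\theta_0}$ is a transversal junction of all $g$ classes. Setoudehtazangi and McLachlan (2026a) exhibit one in their three-class reference model. In that model the covariance differences have determinants $-0.35$, $0.02$ and $-0.56$, and the critical values of $d_{12},d_{13},d_{23}$ are about $-6.2$, $21.0$ and $-4.1$. Withholding any sufficiently small fixed proportion of labels by an entropy or Gini threshold therefore reduces the attainable excess risk there from order $n^{-1}$ to $O(n^{-5/3})$.

## 6 Discussion

The three terms of (1.1) describe separate costs. The term $v/n$ is due to the annotator's randomness, and it is present even when the mechanism is known. The term $n^{-1-2/g}$ remains for a deterministic annotator, and for $g\ge3$ its lower bound is driven by the unknown shape of the region. The term $\eta^2$ shows that the gain draws on the annotator's knowledge of the posterior. Systematic errors of order $n^{-1/2}$ remove the improvement in rate, whatever method is used.

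The results have several limits. The class model is parametric and correctly specified, $p$ and $g$ are fixed, and the constants are not identified. The estimator searches a large net of convex sets and is not proposed as a practical algorithm. Rigidity is characterized completely for a common covariance matrix, but only sufficient conditions are given for unequal ones. Models with $p<g-1$ have no regular points and are not covered.

## 7 Conclusion

The advantage of informative partial classification does not depend on knowing how uncertainty is measured. If the annotator withholds labels on a symmetric convex region of posterior probabilities, then under rigidity the minimax excess risk falls from $n^{-1}$ to $n^{-1-2/g}$. Formula (1.1) states how much of this gain survives noise and misspecification.

## S1 Construction of the symmetric contrasts

*Proof of Proposition 3.2.* Let $y_1,y_2$ be regular points with $D_0(y_1)=x_0$ and $D_0(y_2)=\sigma x_0$. Choose affine maps $\zeta_j:\mathbb R^p\to\mathbb R^{p-g+1}$, vanishing at $y_j$, such that $\Psi_{j,D}=(D,\zeta_j)$ is a diffeomorphism on a small ball $U_j$ about $y_j$ for all $D$ near $D_0$.

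Let $\varphi\ge0$ be smooth, positive at $x_0$ and supported near $x_0$. Let $\chi$ be a smooth probability density supported near $0$. When $p=g-1$, omit $\zeta_j$ and $\chi$. Define
$$
f_D=\varphi(D)\chi(\zeta_1)|\det\nabla\Psi_{1,D}|\,1_{U_1}-\varphi(\sigma^{-1}D)\chi(\zeta_2)|\det\nabla\Psi_{2,D}|\,1_{U_2}.
$$
If the supports are small, this is smooth in $(D,y)$ and is supported in a fixed compact set of regular points. Changing variables gives
$$\int H(D)f_D\,dy=\int\{H(x)-H(\sigma x)\}\varphi(x)\,dx=0,$$
which is (3.1).

For $E\in\mathcal D$, put
$$X_j(x)=\int E\{\Psi_{j,D_0}^{-1}(x,z)\}\chi(z)\,dz,\qquad W(x)=X_1(x)-\sigma^{-1}X_2(\sigma x).$$
For smooth symmetric $H$, differentiate (3.1) in the direction $E$ and use $\nabla H(\sigma x)=\sigma\nabla H(x)$. This gives
$$\int H(D_0)\,\partial_Ef_{D_0}\,dy=-\int\varphi\,\nabla H\cdot W\,dx=\int H\operatorname{div}(\varphi W)\,dx .$$
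Radial mollification extends the equality of the outer terms to $H=1_{L_K}$. By the divergence theorem,
$$G_KE=\int_{\partial L_K}\varphi\;\nu\cdot W.\tag{S1.1}$$

Thus $G_KE=0$ when $E$ is invisible. If $E$ is not invisible, choose $(y_1,y_2,\sigma)$ violating Definition 3.1. For sufficiently small supports, $\nu\cdot W$ has one strict sign at the smooth points in the support of $\varphi$, so $G_KE\ne0$. Since $\mathcal D$ is finite-dimensional, rigidity lets us stack finitely many contrasts so that $G_K$ is injective on $D_0^\perp$.

Let $\Omega$ be any compact set of regular points. For $\theta$ near $\theta_0$, the image under $\tau_\theta$ of Lebesgue measure on $\Omega$ has a uniformly bounded density. Also, the $\epsilon$-neighbourhood of the boundary of a convex subset of $\Delta$ has volume $O(\epsilon)$. Hence, for compact convex $K,K'$ and $\theta,\theta'$ near $\theta_0$,
$$\int_\Omega|1_K(\tau_\theta)-1_{K'}(\tau_{\theta'})|\,dy\lesssim|\theta-\theta'|+d_H(K,K').\tag{S1.2}$$
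In particular $G_K$ is continuous in $K$. By compactness of $\mathcal K$, one finite stack satisfies (ii).

Finally, at a pair $(\theta,K')$ close to a rigid pair, the corresponding linear map remains injective on $D_0^\perp$, by (S1.2). Its kernel therefore has dimension at most one. By (S1.1), applied at $(\theta,K')$, the kernel contains all invisible directions, including $D_\theta$. So $(\theta,K')$ is rigid. $\square$

## S2 Proof of the upper bound

This section proves Theorem 4.1(a).

*A preliminary estimator.* By (A1), expectations of finitely many compactly supported continuous functions give an immersion near any given $\theta$, and one such function separates any given pair $\theta\neq\theta'$. Compactness of $\Theta\times\Theta$ yields a bounded vector statistic $T$ with
$$|\mathbb E_\theta T(Y)-\mathbb E_{\theta'}T(Y)|\gtrsim|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).$$
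Choose $\tilde\theta\in\Theta$ so that $\mathbb E_{\tilde\theta}T$ is closest to the average of $T$ in the first subsample. Then $\mathbb E|\tilde\theta-\theta|^2\lesssim n^{-1}$. By Hoeffding's inequality, deviations of any fixed size have exponentially small probability.

By (A3), the plug-in classifier at $\tilde\theta$ has expected excess risk $O(n^{-1})$ under every mechanism. This gives the bound $n^{-1}$ in (1.1), which also covers $v+\eta>c$, and the upper bound for complete classification.

Now fix $\theta_0\in\Theta$ and take $f_D$ and $\Omega$ from Proposition 3.2. Until the last step, $\theta$ is restricted to a small fixed ball about $\theta_0$.

*Predicting the indicators.* For a set $A$, let
$$\operatorname{err}(A)=\Pr\{Y\in\Omega,\ M\ne1_A(Y)\}=\int_\Omega|q-1_A|\,p_\theta .$$
If $K$ is the region in Definition 2.1, then $A^*=\tau_\theta^{-1}(K)$ has $\operatorname{err}(A^*)\lesssim v+\eta$. From the second subsample we construct $\widehat A$ with
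$$\mathbb E\operatorname{err}(\widehat A)\lesssim v+\eta+n^{-2/g}.\tag{S2.1}$$

Suppose first that $g\ge3$, and put $\epsilon=n^{-2/g}$. The compact convex subsets of $\Delta$ have a Hausdorff $\epsilon$-net of log-cardinality $O(\epsilon^{-(g-2)/2})=O(n\epsilon)$ (Bronshtein, 1976). Combine it with an $\epsilon$-net for $\theta$. This gives a family of sets $\tau_{\theta'}^{-1}(K')$ of log-cardinality $O(n\epsilon)$. By (S1.2), one of them has error $O(v+\eta+\epsilon)$. Let $\widehat A$ minimize the empirical error over the family. The multiplicative Chernoff inequality and a union bound give (S2.1).

For $g=2$, the set $A^*\cap\Omega$ belongs to the class of sets $\{y\in\Omega:|D(y)|\le a\}$, with $D\in\mathcal D$ and $a\ge0$. By (A2) this class has finite VC dimension $d$. Bounds of the form (S2.1) are known for such classes (see Asilis et al., 2025), and we include a short proof.

Replace $M$ by $M1_\Omega(Y)$. On $m+1$ points, let $F_j$ be the set of binary vectors within Hamming distance $j$ of a labelling realized by the class. If $F_j$ shatters $s\ge d+j$ coordinates, Sauer's lemma gives $2^s\le\{es/(d+j)\}^{2(d+j)}$. Its VC dimension is therefore $O(d+j)$. The subgraph of the cube induced by any set of vectors has an orientation whose out-degrees are at most the VC dimension of that set (Haussler et al., 1994).

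Orient each edge of the cube as in the first $F_j$ containing both its ends. A vertex at distance $j$ from $F_0$ then has out-degree $O(d+j+1)$. Given $m$ observed indicators, the two possible values of the remaining one form an edge, and we predict according to its head. By exchangeability, the error probability is the expected out-degree of the true vector divided by $m+1$. This is $O\{(d+1)/m+\operatorname{err}(A^*)\}$, which proves (S2.1).

*Estimating the contrasts.* Let $\mathcal N$ be a small closed ball about $D_0$ in the hyperplane $D_0+D_0^\perp$, and put $m(D)=\int qf_D\,dy$. Conditionally on the first two subsamples, the bias of (4.1) is
$$\int(q-1_{\widehat A})f_D\,\Big(\frac{p_\theta}{p_{\tilde\theta}}-1\Big)dy=O\{\operatorname{err}(\widehat A)\,|\tilde\theta-\theta|\},$$
and its variance is $O\{\operatorname{err}(\widehat A)/n\}$. Since $\widehat A$ and $\tilde\theta$ are independent, the mean squared error is $O\{\mathbb E\operatorname{err}(\widehat A)/n\}$.

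The same calculation applies to each derivative with respect to $D$. Sobolev's inequality on the fixed ball $\mathcal N$ then gives
$$\mathbb E\sup_{\mathcal N}|\widehat m-m|^2\lesssim(v+\eta+n^{-2/g})/n.\tag{S2.2}$$

*Solving the equations.* By Definition 2.1 and (S1.2),
$$\int_\Omega|q-1_K(\tau_{\theta_0})|\lesssim v+\eta+|\theta-\theta_0|.$$
Choose $\mathcal N$ small, and then choose the ball for $\theta$ and the constant $c$ small. The derivative of $m$ on $\mathcal N$ is then uniformly as close to $G_K$ as we wish. Proposition 3.2(ii) gives
$$|m(D)-m(D')|\gtrsim|D-D'|\qquad(D,D'\in\mathcal N).$$

Write $D_\theta=\lambda D^*$ with $D^*\in\mathcal N$ and $\lambda$ near one. Since $h(\tau_\theta)=h\{S(\lambda D^*)\}$ is a symmetric function of $D^*$, identity (3.1) gives $|m(D^*)|\lesssim\eta$. If $\widehat D$ minimizes $|\widehat m|$ on $\mathcal N$, then
$$|\widehat D-D^*|\lesssim|m(\widehat D)|+|m(D^*)|\le2\sup_{\mathcal N}|\widehat m-m|+2|m(D^*)| .$$
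Now use $C_{\widehat D}=C_{\lambda\widehat D}$, condition (A3), the bound (S2.2) and $\eta/n\le\eta^2+n^{-2}$. These give the asserted risk bound on the ball about $\theta_0$.

*Removing the localization.* Take finitely many such balls whose concentric half-radius balls cover $\Theta$. Use the classifier belonging to a half-radius ball that contains $\tilde\theta$. Except with exponentially small probability, the corresponding full ball contains $\theta$. On that event, the excess risk is at most the sum of the excess risks of the local classifiers whose balls contain $\theta$. Taking expectations completes the proof. $\square$

## S3 Proof of the lower bound

This section proves Theorem 4.1(b). Smooth the support function of $K_0$ by a rotation-invariant kernel and add a small ball. This preserves symmetry and condition (B), so we may assume that $\partial K_0$ is smooth and, for $g\ge3$, has positive curvature. Write $L=L_{K_0}$ and $D_0=D_{\theta_0}$.

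*Reduction to testing.* Let $\theta_s$ be a smooth path from $\theta_0$ along which $\partial_sd_{kl}(y^*)=1$ at $s=0$. In a small fixed neighbourhood of $y^*$, consider the set where $-2\delta/3<d_{kl}<-\delta/3$ under $\theta_0$. It has measure $\gtrsim\delta$. On this set the Bayes class is $l$ under $\theta_0$ and $k$ under $\theta_\delta$, in both cases with posterior margin $\gtrsim\delta$. Hence $\mathcal E_{\theta_0}(C)+\mathcal E_{\theta_\delta}(C)\gtrsim\delta^2$ for every $C$.

The minimax risk is therefore $\gtrsim\delta^2$ whenever the data laws under $\theta_0$ and $\theta_\delta$, each mixed over admissible mechanisms, are within total variation $1/2$. We compare laws of the full triples $(Y_i,Z_i,M_i)$.

Choose $\mathbf e\in V$ with $\mathbf e_k-\mathbf e_l=1$. Let $\theta_s$ have the same class densities as $\theta_0$, and priors proportional to $\pi_j\exp(s\mathbf e_j)$. Then $D_{\theta_s}=D_0+s\mathbf e$. For any fixed function $q$, replacing $\theta_\delta$ by $\theta_0$ changes the law of the sample by $O(\sqrt n\,\delta)$ in total variation. Taking $\delta$ to be a small multiple of $n^{-1/2}$ proves the bound for complete classification.

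In every case below, $\sqrt n\,\delta$ is at most a small constant. When the mechanism is $H(D_{\theta_s})$, it therefore suffices to compare $s=0$ with $s=\delta$ in the experiment
$$X_i=D_0(Y_i),\quad Y_i\sim p_{\theta_0},\qquad M_i\mid X_i\sim\operatorname{Bernoulli}\{H(X_i+s\mathbf e)\}.\tag{S3.1}$$

*The misspecification term.* Use $q=1_L(D_0)$ under both parameters. It differs from $1_L(D_{\theta_\delta})$ on a set of probability $O(\delta)$. It is therefore admissible when $\delta$ is a small multiple of $\min(\eta,n^{-1/2})$. This gives the bound $\min(\eta^2,n^{-1})$.

*The noise term.* We may assume $v\ge1/n$, since otherwise $v/n\le n^{-1-2/g}$. Let $v'$ be a small multiple of $v$, and put
$$H(x)=\sin^2\big[\tfrac\pi2\{1-\operatorname{dist}(x,L)/v'\}_+\big].$$
This mechanism is admissible. Both $\sqrt H$ and $\sqrt{1-H}$ are $O(1/v)$-Lipschitz and vary only within distance $v'$ of $\partial L$. The squared Hellinger distance in (S3.1) is thus $O\{n(\delta/v)^2(v+\delta)\}$. Taking $\delta$ to be a small multiple of $(v/n)^{1/2}$ gives the bound $v/n$.

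*The deterministic term for two classes.* With $H=1_L$, the total variation in (S3.1) is $O(n\delta)$. This gives the bound $n^{-2}$.

It remains to prove the bound $n^{-1-2/g}$ for $g\ge3$ and $v=\eta=0$.

*A random symmetric convex region.* Write points of $\Delta$ as $o+r\omega$, where $o$ is the barycentre and $\omega$ lies on the unit sphere $\mathbb S$ of $V$. This sphere has dimension $g-2$. Let $K_0=\{r\le\rho(\omega)\}$, and set
$$b=n^{-1/g},\qquad\epsilon=c_0b^2,\qquad\text{so that}\quad\epsilon b^{g-2}=c_0/n.$$

Let $\{\omega_j\}$ be a maximal $b$-separated subset of $\mathbb S$, and let $B_j$ be the cap $|\omega-\omega_j|\le2b$. Take a smooth $\phi:V\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. The symmetric function $\kappa(\omega)=\sum_k(\omega)_k^3$ is analytic and nonconstant on $\mathbb S$. Define
$$\phi_j(\omega)=\sum_{\sigma\in\mathfrak S_g}\phi\Big(\frac{\sigma\omega-\omega_j}b\Big),\qquad\ell_j(\omega)=\frac{\kappa(\omega)-\kappa(\omega_j)}{\sup_{B_j}|\kappa-\kappa(\omega_j)|}.$$

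In stereographic coordinates $\xi$ centred at $\omega_j$, each function $\ell_j-t$ is a polynomial of degree at most six divided by $(1+|\xi|^2)^3$. Rescaling and equivalence of norms on polynomials give $|\nabla^i\ell_j|\lesssim b^{-i}$ on $B_j$ for $i\le2$.

For a polynomial $P$ of degree at most six on a ball, the proportion of the ball where $|P|\le x\sup|P|$ is $O(x^{1/6})$ (Brudnyi and Ganzburg, 1973). Since $\sup_{B_j}|\ell_j-t|\ge1/2$ for every $t$, it follows that
$$\sup_{t\in\mathbb R}\int_{B_j}|\ell_j-t|^{-1/8}\,d\omega\lesssim b^{g-2}.\tag{S3.2}$$
By symmetry, these bounds also hold on the permuted copies of $B_j$, which cover the support of $\phi_j$.

Let all the coefficients $a_j,a_j'$ be independent and uniform on $[-1,1]$, and put
$$u_a=\sum_j\phi_j\,(a_j+a_j'\ell_j),\qquad K_a=\{r\le\rho(\omega)+\epsilon u_a(\omega)\}.$$
The second coefficient $a_j'$ is there to keep the information integral below finite. The supports have bounded overlap, so $|u_a|\le c_1$ and $\|\epsilon u_a\|_{C^2}=O(c_0)$. Fix $c_0$ small enough to preserve positive curvature. Every $K_a$ is then symmetric and convex, and it belongs to $\mathcal K$ for large $n$. We use $H=1_{L_{K_a}}$, with this same prior, under both hypotheses.

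*Passage to a uniform design.* For $w\in V$ near $\partial L$, write $S(w)=o+r\omega$ and $z=\{r-\rho(\omega)\}/\epsilon$. Then $dw\asymp\epsilon\,dz\,d\omega$, and $w\in L_{K_a}$ exactly when $z\le u_a(\omega)$.

Let $\mathcal T$ be a fixed thin shell about $\partial L$ on which $X$ has a bounded density. For large $n$ and small $s$, the indicators of points outside $\mathcal T$ do not depend on $(a,s)$. Take $N$ independent uniform points $x_i\in\mathcal T$, with indicators $1_{L_{K_a}}(x_i+s\mathbf e)$. If $N$ is a sufficiently large fixed multiple of $n$, rejection sampling reproduces (S3.1) from these data with failure probability $o(1)$. It is enough to bound the distance in this uniform experiment.

*Cancellation by symmetry.* For $\mu\in\{0,1\}^N$, let
$$\Lambda(w_1,\dots,w_N;\mu)=\Pr_a\{1_{L_{K_a}}(w_i)=\mu_i\ \text{for all }i\}.$$
The mixture density is $|\mathcal T|^{-N}\Lambda$, evaluated at $w_i=x_i+s\mathbf e$. At every $\omega$ some $\phi_j(\omega)$ is at least one, so $u_a(\omega)$ has a bounded density. Hence $\Lambda$ is Lipschitz. It is also invariant when a permutation is applied to any single $w_i$.

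For $\lambda>0$ and almost every $(x_i)$, the Cauchy–Schwarz inequality gives
$$\Big(\sqrt{\Lambda_{s=\delta}+\lambda}-\sqrt{\Lambda_{s=0}+\lambda}\Big)^2\le\frac\delta4\int_0^\delta\frac{(\sum_i\mathbf e\cdot\nabla_i\Lambda)^2}{\Lambda+\lambda}\,ds .$$
Integrate over $(x_i)$ and expand the square. The gradient $\nabla_i\Lambda$ vanishes unless $w_i$ is in the symmetric layer $|z|\le c_1$, which lies inside $\mathcal T+s\mathbf e$. On that layer, the substitution $w_i\mapsto\sigma w_i$ changes $\nabla_i\Lambda$ to $\sigma\nabla_i\Lambda$. It leaves $\Lambda$ and the other gradients unchanged. Since $\sum_\sigma\sigma=0$ on $V$, every cross term integrates to zero.

Let $F(w)$ be the posterior probability that $w\in L_{K_a}$, given $N-1$ uniform points of $\mathcal T+s\mathbf e$ and their indicators. Sum the diagonal terms over $\mu$ and let $\lambda\downarrow0$. With the convention $0/0=0$, the squared Hellinger distance satisfies
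$$\mathsf H^2\lesssim\delta^2N\sup_{0\le s\le\delta}\ \mathbb E\int\frac{|\nabla F|^2}{F(1-F)}\,dw .$$

The radial functions $\rho+\epsilon u_a$ are uniformly Lipschitz. The effect on $F$ of an angular displacement is therefore bounded by that of a radial displacement of comparable size, and $|\nabla F|\lesssim|\partial_rF|$ almost everywhere. Let $G_\omega$ be the posterior distribution function of $u_a(\omega)$, so that $F=1-G_\omega(z)$. We obtain
$$\mathsf H^2\lesssim\frac{\delta^2n}{\epsilon}\,\sup_s\int_{\mathbb S}\mathbb E\,J(G_\omega)\,d\omega,\qquad J(G)=\int\frac{(G')^2}{G(1-G)}\,dz.\tag{S3.3}$$

*A local information bound.* We show that the integral over $\mathbb S$ in (S3.3) is bounded. Fix $\omega$, and choose $j$ with $|\omega-\omega_j|\le b$, so that $\phi_j(\omega)\ge1$. The functional $J$ is convex. By Jensen's inequality we may therefore condition also on all coefficients with index other than $j$.

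Put $\alpha=a_j+a_j'\ell_j(\omega)$ and $\beta=a_j'$. Then $u_a(\omega)$ is a known constant plus $\phi_j(\omega)\alpha$. Since $\phi_j(\omega)\ge1$, it suffices to bound $J(G)$, where $G$ is the posterior distribution function of $\alpha$.

The posterior law of $(\alpha,\beta)$ is uniform on a convex polygon $Q$. This polygon is the intersection of the strip $|\beta|\le1$ with half-planes bounded by lines $\alpha+t\beta=\text{constant}$. The prior contributes two half-planes with $t=-\ell_j(\omega)$. An observation at $(\omega',z')$ contributes one only if $\phi_j(\omega')>0$ and $|z'|\le c_1$, and then $t=\ell_j(\omega')-\ell_j(\omega)$. In all cases $|t|\le2$. Let $t_*$ be the minimum of $1$ and all these values $|t|$.

Let $\Gamma_+$ and $\Gamma_-$ be the distances from the true $(\alpha,\beta)$ to $\partial Q$ in the two $\alpha$-directions. Their sum $\Gamma$ is at most $2$. Since $|t|\le2$, the polygon contains a triangle with base $\Gamma$ and height $\Gamma/4$, so its area is at least $\Gamma^2/8$.

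The length of the section of $Q$ at a given $\alpha$ is concave on its support and $(2/t_*)$-Lipschitz on the whole line. Consequently
$$G'\le2/\Gamma,\qquad\operatorname{Lip}(G')\le16/(t_*\Gamma^2).$$
Any Lipschitz density satisfies $(G')^2\le2\operatorname{Lip}(G')\min(G,1-G)$. Interpolating between the two resulting bounds on $G'$ gives
$$G'\lesssim\Gamma^{-1}\{\min(G,1-G)/t_*\}^{1/24}.$$
Substituting this into $J(G)=\int G'\{G(1-G)\}^{-1}dG$ yields
$$J(G)\lesssim\Gamma^{-1}t_*^{-1/24}.\tag{S3.4}$$

Let $0<x<1$. The event $\Gamma_+\le x$ requires either $a_j\ge1-x$ or an observation in the region
$$0<z'-u_a(\omega')\le x\phi_j(\omega').$$
Likewise, $\Gamma_-\le x$ requires either $a_j\le-1+x$ or an observation in the corresponding region below $u_a$. Given $a$, these two regions are disjoint, and each has probability $O(x\epsilon b^{g-2})=O(x/n)$. Each is thus occupied with probability $O(x)$, and both are occupied with probability $O(x^2)$. The two conditions on $a_j$ are incompatible, and each has probability $x/2$. It follows that $\Pr(\Gamma\le x)\lesssim x^2$, and so $\mathbb E\,\Gamma^{-3/2}\lesssim1$.

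Next, bound $t_*^{-1/8}$ by one plus the sum of $|t|^{-1/8}$ over the constraints. By (S3.2),
$$\mathbb E\,t_*^{-1/8}\lesssim1+|\ell_j(\omega)|^{-1/8}+N\epsilon b^{g-2}\lesssim1+|\ell_j(\omega)|^{-1/8}.$$
Hölder's inequality, with exponents $3/2$ and $3$, applied to (S3.4) now gives $\mathbb E J(G_\omega)\lesssim1+|\ell_j(\omega)|^{-1/8}$. There are $O(b^{-(g-2)})$ caps. A second use of (S3.2) therefore bounds the integral over $\mathbb S$ by a constant, uniformly in $s$.

Thus $\mathsf H^2\lesssim\delta^2n/\epsilon$. Taking $\delta^2$ to be a small multiple of $\epsilon/n\asymp n^{-1-2/g}$ proves the remaining bound. The largest of $n^{-1-2/g}$, $v/n$ and $\min(\eta^2,n^{-1})$ has the order stated in the theorem. $\square$

## S4 Proofs for linear discriminant analysis

*Proof of Theorem 5.1.* We check the conditions, characterize rigidity, and then treat the exceptional case.

*Regularity conditions.* Gaussian mixtures with distinct components are identifiable up to relabelling (Yakowitz and Spragins, 1968). A directional derivative of $p_\theta$ is a sum of polynomials multiplied by distinct Gaussian densities. Such densities are linearly independent over the polynomials. If the derivative vanishes, the complete-data score in that direction therefore vanishes in every class, and the direction is zero. This proves (A1), and (A2) is immediate.

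We prove (A3) for any Gaussian model in which $|d_{kl}|+|\nabla d_{kl}|$ is bounded below, uniformly in $y$ and $\theta$. Where $|d_{kl}|$ is small, some partial derivative is bounded away from zero. Also, $d_{kl}$ has degree at most two on each coordinate line. Hence
$$\operatorname{vol}\{|y|\le r,\ |d_{kl}(y)|\le t\}\lesssim tr^p\qquad(r\ge1,\ t>0).$$
Suppose that the Bayes class at $y$ is $k$ and that $C_D(y)=l$. The loss is then at most $d_{kl}(y)$, and $0\le d_{kl}(y)\lesssim|D-D_\theta|(1+|y|^2)$. Summing over unit shells and using the Gaussian tails proves (A3).

In the present model $D_\theta$ is an affine map onto $V$. Every point is regular, $D_\theta(Y)$ has a bounded density, and every pair of classes has an active face. Shrinking an interior member of $\mathcal K$ slightly towards the barycentre gives (B).

*Reduction to affine symmetries.* Write $L=L_K$. This set is connected, is the closure of its interior, contains a neighbourhood of $0$, and is not all of $V$.

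Let $E$ be invisible and let $x$ be a smooth boundary point. For every $\sigma$, the function $\sigma\nu(x)\cdot E$ is constant on the fibre $D_\theta^{-1}(\sigma x)$. These fibres are parallel, and the vectors $\sigma\nu(x)$ span $V$. Hence $E=X\circ D_\theta$ for an affine vector field $X$ on $V$.

By Schur's lemma, the average of $\sigma^{-1}X(\sigma x)$ over $\sigma$ equals $\lambda x$ for some scalar $\lambda$. Averaging the identity in Definition 3.1 shows that $X(x)-\lambda x$ belongs to
$$\mathfrak a=\{\text{affine fields }W:\ W\cdot\nabla1_L=0\text{ as a distribution}\}.$$
This is a permutation-invariant Lie algebra, and its flows preserve $L$. We show that $\mathfrak a=0$ unless $K$ is exceptional.

If $\mathfrak a$ contained a nonzero constant field, it would contain all constant fields, and then $L=V$. If it contained the field $x$, again $L=V$. Both are excluded. For $g=2$ these two fields span inequivalent representations, and it follows that $\mathfrak a=0$.

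For $g\ge3$, the affine fields form the representation
$$V\oplus\operatorname{Sym}^2V\oplus\textstyle\bigwedge^2V,\qquad\operatorname{Sym}^2V=\mathbf 1\oplus V\oplus V'.$$
The representations $\mathbf 1$, $V$, $V'$ and $\bigwedge^2V$ are irreducible and pairwise inequivalent, except that $V'=0$ when $g=3$ (Fulton and Harris, 1991, Lectures 3–4). If $\mathfrak a$ contains $\bigwedge^2V$, then $L$ is invariant under rotations and is a ball.

Otherwise every element of $\mathfrak a$ has a symmetric linear part, and this linear part determines it. The commutator of two symmetric matrices is antisymmetric, so the linear parts commute. The group permutes their joint eigenspaces, of which there are at most $g-1$. If there is only one, then $\mathfrak a$ is a trivial representation. It then consists of multiples of $x$, and so is zero.

Suppose that there are several joint eigenspaces. The alternating group acts irreducibly on the real space $V$, so it permutes them transitively. It has a proper subgroup of index less than $g$ only when $g=4$, and that subgroup is the Klein four-group. The eigenspaces are then its invariant lines, spanned by
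$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1).$$

The matrices that are diagonal in this basis form $\mathbf 1\oplus V'$, which contains no copy of $V$. Hence $\mathfrak a$ consists of linear fields, and it must be the space of traceless diagonal matrices. The flow of $\operatorname{diag}(1,1,-2)$ shows that $L$ contains the plane spanned by the first two vectors. In particular it contains $t(1,0,0,-1)$ for all $t$. Letting $t\to\infty$ puts a vertex of $\Delta$ in $K$. Symmetry and convexity then give $K=\Delta$, a contradiction.

Every non-exceptional region is therefore rigid, and Theorem 4.1 gives (1.1).

*Exceptional regions.* Let $L$ be a ball and let $R\neq0$ be an antisymmetric map of $V$. The direction $RD_\theta$ is invisible and is not a multiple of $D_\theta$, so rigidity fails.

Take an interior point $\theta_0$ of $\Theta$. Keeping $\Sigma$ fixed and adjusting the means and priors gives a smooth path with $D_{\theta_s}=\exp(sR)D_{\theta_0}$. The function $q=1_L(D_{\theta_s})$ does not depend on $s$. Since $\dim V\ge2$, we can choose $R$ so that $\partial_sd_{12}=1$ at a point of the active face between classes 1 and 2. The testing argument of Section S3, with $\delta$ a small multiple of $n^{-1/2}$, gives the lower bound $n^{-1}$. The preliminary estimator attains it. $\square$

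*Proof of Corollary 5.2.* Let $g\ge3$, and consider the posterior proportional to $(e^s,1,\dots,1)$. Its log-ratio vector is odd in $s$. Its first coordinate $a(s)=e^s/(e^s+g-1)$ satisfies $a'(s)>a'(-s)$ for $s>0$.

Along this curve entropy has derivative $-sa'(s)$, and the Gini index is a constant minus $g\{a(s)-1/g\}^2/(g-1)$. For $s>0$, the largest posterior probability is $a(s)$ at $s$, and is $e^s/\{1+(g-1)e^s\}<a(s)$ at $-s$. Each of the three measures is thus strictly smaller at $s$ than at $-s$. So none of their superlevel sets is exceptional.

For any $g\ge2$, the regions $K=\{U\ge u\}$ under consideration therefore form a compact rigid family. Concavity gives $\operatorname{vol}\{|U-u|\le x\}\lesssim x$ uniformly over it. The logistic mechanism differs from $1_K$ by at most $e^{-t|U-u|}$, so $v\lesssim1/t$. Theorem 4.1(a) applies with $\eta=0$. $\square$

## S5 Proof for quadratic discriminant analysis

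We use the following form of the theorem of Ax (1971). Let $\xi_1,\dots,\xi_r$ be analytic functions on a connected manifold, linearly independent over $\mathbb Q$ modulo constants, whose Jacobian has generic rank $m$. Then the field $\mathbb C(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r+m$ over $\mathbb C$.

**Lemma S5.1.** *Let $g\ge3$, and let $K\in\mathcal C$ be an entropy or Gini superlevel set such that $L_K$ lies in an open ball $B\subset V$. Let $W:B\to V$ be analytic, with components algebraic over the field of rational functions on $V$. If $W$ is tangent to $\partial L_K$, then $W=0$ on $B$.*

*Proof.* The boundary $\partial L_K$ is a connected analytic manifold of dimension $g-2$. On it, put $\xi_i=x_i-x_g$ and $w_i=e^{\xi_i}$ for $i<g$, and set $w_g=1$. In each case we show that the $\xi_i$ are algebraically independent on the boundary and that $W$ vanishes there.

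*Entropy.* The vectors $a\in\mathbb R^g$ for which $\sum_ia_i\log\tau_i$ is constant on the boundary form a permutation-invariant subspace. It cannot contain $V$, because $x$ is not constant. If it contained $(1,\dots,1)$, then at each boundary point there would be Lagrange multipliers with $1/\tau_i=\lambda_1\log\tau_i+\lambda_2$ for all $i$. This equation has at most two solutions, whereas some boundary point has three distinct coordinates. So the subspace is zero.

Ax's theorem, applied to the $g$ functions $\log\tau_i$, gives transcendence degree at least $2g-2$. If the unnormalized entropy equals $u$ on the boundary, then $\log\tau_g=-u-\sum_{i<g}\tau_i\xi_i$. The field is therefore generated by the $2g-2$ functions $\xi_i,w_i$ with $i<g$, and these must be algebraically independent.

Tangency is the identity
$$\sum_{i<j}w_iw_j\,(x_i-x_j)(W_i-W_j)=0.$$
As a polynomial in the $w_i$, its coefficients are algebraic over $\mathbb C(\xi)$, so they all vanish. The $W_i$ are thus equal. Their sum is zero, so $W=0$ on the boundary.

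*Gini index.* The boundary is $\sum_i\tau_i^2=c$, with $1/g<c<1$. Equivalently,
$$P(w)=\sum_iw_i^2-c\Big(\sum_iw_i\Big)^2=0.$$
The quadratic form has rank $g\ge3$. So $P$, with $w_g=1$, is irreducible over every extension of $\mathbb C$.

The boundary lies in no hyperplane of $V$, so Ax's theorem shows that $\mathbb C(\xi,w)$ has transcendence degree at least $2g-3$. The field $\mathbb C(w)$ has transcendence degree at most $g-2$. It follows that the $\xi_i$ are algebraically independent, and that $P$ generates the ideal of relations among the $w_i$ over the algebraic closure of $\mathbb C(\xi)$.

Tangency is the identity $\sum_iW_iw_i(w_i-c\sum_jw_j)=0$. Its left side has degree at most two, and so equals $\lambda P(w)$ for a scalar $\lambda$ in that algebraic closure. Compare the coefficients of $w_i^2$, using the constant term for $i=g$. This gives $W_i=\lambda$ for all $i$, so again $W=0$ on the boundary.

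*Extension to the ball.* Each $W_i$ satisfies an irreducible polynomial equation $Q(\xi,W_i)=0$ on $B$. The polynomial $Q(\xi,0)$ vanishes on the boundary, where the $\xi_i$ are algebraically independent, so it is zero. By irreducibility, $Q$ is a constant multiple of its last variable. Hence $W_i=0$ on $B$. $\square$

*Proof of Theorem 5.3.* Write $D_0=D_{\theta_0}$. Each $d_{kl}$ has a nonsingular Hessian and a nonzero critical value. Hence $|d_{kl}|+|\nabla d_{kl}|$ is bounded below, uniformly for $\theta$ near $\theta_0$. The arguments of Section S4 give (A1)–(A3) on a small ball $\Theta$.

Choose an affine map $\zeta$ such that $\Psi=(D_0,\zeta)$ maps a neighbourhood of the junction diffeomorphically onto a product of balls $B\times B'$, with $B$ centred at $0$. Since $\Psi$ is polynomial, its inverse is analytic and algebraic. For $u$ close to $\max U$ we have $L_{K_0}\subset B$.

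Let $E$ be invisible at $(\theta_0,K_0)$. For each $\sigma$ and each $z\in B'$, the field
$$W(x)=E\{\Psi^{-1}(x,z)\}-\sigma^{-1}E\{\Psi^{-1}(\sigma x,z)\}$$
satisfies the hypotheses of Lemma S5.1, and so vanishes on $B$.

Take $\sigma$ to be the transposition of $k$ and $l$, and take $x$ with $x_k=x_l$. It follows that $E_k-E_l$ vanishes on an open piece of the quadric $d_{kl}=0$. This quadric is irreducible, because its homogenized form has rank $p+1\ge3$. Therefore $E_k-E_l=\lambda_{kl}d_{kl}$ for a constant $\lambda_{kl}$.

For distinct $k,l,m$ we have $d_{kl}+d_{lm}=d_{km}$, and $d_{kl},d_{lm}$ are linearly independent by regularity of the junction. All the $\lambda_{kl}$ are therefore equal, and $E$ is a multiple of $D_0$. So $(\theta_0,K_0)$ is rigid. By Proposition 3.2, rigidity extends to small closed neighbourhoods of $\theta_0$ and $K_0$. The latter is compact by the Blaschke selection theorem. This proves the first assertion.

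For the second assertion we verify (B). The chart $\Psi$ supplies a regular point on an active face. Under (5.1), wherever $|D_0|$ is small, one of the finitely many maximal minors of $\nabla D_0$ is bounded away from zero. Fix the coordinates of $y$ that do not belong to that minor. By Bézout's theorem, the resulting quadratic map in $g-1$ variables has at most $2^{g-1}$ nondegenerate preimages of any point.

The change-of-variables formula, followed by integration of the Gaussian tails over the fixed coordinates, shows that $D_0(Y)$ has a bounded density near $0$. Thus (B) holds when $u$ is close to $\max U$, and Theorem 4.1 gives (1.1). $\square$
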